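# Randomized Response with Memory: The Privacy–Fidelity–Memory Trade-off for Discrete Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator reads i.i.d. samples from an unknown distribution on $K$ symbols and writes a public record that must be $\epsilon$-differentially private. Between samples, the curator may keep an average of $m$ bits secret. The case $m=0$ is local privacy, and unlimited $m$ is central privacy. We determine the trade-off between these two ends. For all $K\ge2$, $0<\epsilon\le1$ and $m\ge0$, the optimal factor by which privacy inflates the sample size is, up to absolute constants,

$$\max\left\{1,\ \frac{K}{\epsilon^2+m/\log(2/\epsilon)}\right\}$$

under $f$-divergence, mean-squared error and total variation alike. For mean-squared error we also find the sharp threshold at which the factor tends to one: as $\epsilon\to0$, it lies at $(K-1)\log_2(1/\epsilon)$ bits. The main tool is a data-processing inequality. It states that, at high privacy, $m$ secret bits add only $O(m/\log(1/\epsilon))$ to the number of parameters that can be estimated efficiently. The inequality holds for every alphabet and source, and allows multiple passes and arbitrary public interaction.

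## 1. Introduction

Randomized response (Warner, 1965) protects a respondent by perturbing each answer separately. In the language of differential privacy (Dwork et al., 2006), it belongs to the *local* model (Kasiviswanathan et al., 2011). Its statistical price is well understood. For $\epsilon\le1$, learning a distribution on $K$ symbols takes about $K/\epsilon^2$ times more samples than without privacy (Duchi et al., 2013). Optimal memoryless channels are known (Ye and Barg, 2018; Park et al., 2024), and public interaction does not remove the penalty of local privacy (Duchi and Rogers, 2019; Barnes, Chen and Özgür, 2020). In the *central* model, the curator stores the whole histogram and perturbs it once. The penalty then disappears for large samples (Diakonikolas et al., 2015).

Pastore and Gastpar (2018) study a setting that invites a comparison of the two. Their curator sees the entire stream but is required to process it through a memoryless channel. They measure the damage by the factor $\alpha$ by which the sample size must grow, and they list channels with memory, interaction and batch processing as directions for further work. The natural question is how $\alpha$ falls from $K/\epsilon^2$ to $1$ as the channel is given memory.

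The answer is not evident even on a logarithmic scale. In distribution learning under communication constraints, $m$ bits per sample reduce the sample size by a factor of order $2^m$ (Barnes, Han and Özgür, 2020). If secret bits were worth as much, a memory logarithmic in $K$ would suffice. We show that their value is only linear.

Memory has been studied in private computation from other angles. Pan-privacy (Dwork et al., 2010; Amin et al., 2020) lets an adversary inspect the state, whereas we keep the state secret and limit its size. Dinur et al. (2023) prove a space lower bound for a purpose-built problem under cryptographic assumptions. Epasto et al. (2026) prove unconditional space lower bounds for user-level privacy, which arise from the need to recognize users who contribute many times. Here each person contributes a single i.i.d. sample, and public storage is free. Closest in technique are the non-private lower bounds for the coin problem by Braverman et al. (2020, 2024). Our Lemma 4 adapts their idea of summing, over all delays, the information that a state holds about a sample.

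This article makes the following contributions:

- We determine the optimal factor $\alpha$ up to absolute constants for every alphabet size, every memory size and every $\epsilon\le1$ (Theorem 1).
- We show that full first-order efficiency costs $\log_2(1/\epsilon)$ secret bits per free parameter, with leading constant exactly one (Theorem 2).
- We bound the Fisher information of every private mechanism with memory, with no dependence on the alphabet or the source and no logarithmic loss (Theorem 3). A version holds for approximate privacy (Proposition 7).

## 2. Notation

We write $[K]=\{1,\dots,K\}$, $x_+=\max\{x,0\}$, and $\mathbb P$ for the probability simplex on $[K]$. Intervals $(s,t]$ are sets of integers. For an interval $B$, the samples with index in $B\cap[n]$ are denoted by $X_B$, and their histogram by $N_B=(N_{B,1},\dots,N_{B,K})$. We abbreviate $N_k=N_{[n],k}$. Entropies are in nats and memory is in bits. The relation $\asymp$ means equality up to absolute constant factors.

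Two scalar functions recur:

$$\mathsf d(x,y)=x\ln\frac xy-x+y,\qquad \Psi_T(x)=x^2-(|x|-T)_+^2 .$$

The Huber function $\Psi_T$ is even, convex and $2T$-Lipschitz. It satisfies $0\le\Psi_T(x)\le\min\{x^2,2T|x|\}$.

## 3. Problem description

The samples $X_1,\dots,X_n$ are i.i.d. with law $p\in\mathbb P$.

### 3.1 Mechanisms with memory

A *sequential mechanism* visits the samples once. At time $i$ it draws a public output $Y_i$ and a secret state $\Sigma_i$ from a kernel

$$W_i(y_i,\sigma_i\mid x_i,\sigma_{i-1},y_1,\dots,y_{i-1}).$$

The clock, the public record, fresh randomness and scratch space within a step are all free.

Our lower bounds cover a larger class. In an *interactive mechanism*, node $i$ holds $X_i$, and a secret link joins nodes $t$ and $t+1$. The nodes follow a fixed finite schedule. At each step a prescribed node emits a symbol, which the schedule designates as public, sent over one of the node's links, or retained by the node. The law of the symbol may depend on the node's sample and on every symbol the node has seen. We write $\Sigma_t$ for the list of all symbols sent over link $(t,t+1)$. Sequential mechanisms are a special case.

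In both models $Y$ denotes the entire public record. All alphabets are countable, and $\Sigma_t$ ranges over a finite set $\mathcal S_t$. We take $\Sigma_t$ constant for $t\le0$ and $t\ge n$. The mechanism has *memory $m$* if

$$\frac1n\sum_{t=1}^{n-1}\log_2|\mathcal S_t|\le m ,$$

and *peak memory $m$* if every summand is at most $m$. A curator who makes $P$ passes with $m$ bits of state is an interactive mechanism with memory $2Pm$.

Grouping the kernels by node gives

$$\Pr\{x,\sigma,y\}=\prod_{i=1}^n p_{x_i}\,w_i(x_i,\sigma_{i-1},\sigma_i,y)$$

for some nonnegative functions $w_i$. This yields a Markov property.

> **(M)** For $s<t$, given $(Y,\Sigma_s,\Sigma_t)$, the variables $X_{(s,t]},\Sigma_{s+1},\dots,\Sigma_{t-1}$ are independent of all remaining samples and states.

### 3.2 Privacy

A mechanism is $(\epsilon,\delta)$-private if

$$\Pr\{Y\in E\mid x\}\le e^\epsilon\Pr\{Y\in E\mid x'\}+\delta$$

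for every event $E$ and all $x,x'\in[K]^n$ that differ in one position. It is $\epsilon$-private if $\delta=0$. For a memoryless channel this is local differential privacy.

### 3.3 Fidelity

An estimator $\hat p$ is a function of $Y$. We use the three losses of Pastore and Gastpar (2018), each normalized by its first-order term without privacy.

| Metric | Loss $\mathscr L$ | Non-private term $\mathscr L_0$ |
|---|---|---|
| $f$-divergence | $\mathsf E\sum_kp_kf(\hat p_k/p_k)$ | $f''(1)(K-1)/(2n)$ |
| MSE | $\mathsf E\lVert\hat p-p\rVert_2^2$ | $(1-\lVert p\rVert_2^2)/n$ |
| TV | $\mathsf E\lVert\hat p-p\rVert_1$ | $\sqrt{2/(\pi n)}\sum_k\sqrt{p_k(1-p_k)}$ |

Here $f$ is convex, finite on $(0,\infty)$ and twice differentiable at $1$, with $f(1)=0$ and $f''(1)>0$. Following their minmax formulation, we take

$$\mathcal P=\{p\in\mathbb P:\ p_k\ge 1/(2K)\text{ for all }k\}$$

and define

$$\alpha^\star(\epsilon,m)=\limsup_{n\to\infty}\ \inf_{W,\hat p}\ \sup_{p\in\mathcal P}\frac{\mathscr L}{\mathscr L_0}.$$

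The ratio is squared for TV. The infimum is over all estimators and all $\epsilon$-private interactive mechanisms $W$ with memory $m$.

On $\mathcal P$ we have $\max_kp_k\le3/4$, so

$$\tfrac14\le1-\lVert p\rVert_2^2\le\tfrac{K-1}K,\qquad \sqrt{K/8}\le\sum_k\sqrt{p_k(1-p_k)}\le\sqrt K. \tag{1}$$

## 4. The privacy–fidelity–memory trade-off

For $0<\epsilon\le1$, put

$$\kappa=\log_2\frac2\epsilon,\qquad g=\min\Big\{K,\ \epsilon^2+\frac m\kappa\Big\}.$$

**Theorem 1 (Optimal trade-off).** For all $K\ge2$, $0<\epsilon\le1$ and $m\ge0$, and for each of the three metrics,

$$\alpha^\star(\epsilon,m)\asymp K/g .$$

Moreover, for every $n\ge32K/\epsilon^4$,

$$\inf_{W,\hat p}\ \sup_{p\in\mathbb P}\ \mathsf E\lVert\hat p-p\rVert_1\asymp\min\Big\{1,\frac K{\sqrt{ng}}\Big\}.$$

The upper bounds are attained by sequential mechanisms that never read the public record. If $m\ge4\kappa$, they are attained with peak memory $m$, and $n\ge4K/\epsilon^2$ suffices.

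For example, at $\epsilon=1$ the number of samples needed for a small TV error $\eta$ is of order

$$\frac{K^2}{\eta^2\min\{K,\,m+1\}}.$$

Without privacy no memory is needed, since each sample can be published as it arrives.

**Theorem 2 (Threshold for full efficiency).** Fix $K\ge2$ and $\mu\ge0$, and let $m=\mu\log_2(1/\epsilon)$. Then

$$\lim_{\epsilon\downarrow0}\alpha^\star_{\rm MSE}(\epsilon,m)=1\quad\text{if }\mu>K-1,\qquad\quad \liminf_{\epsilon\downarrow0}\alpha^\star_{\rm MSE}(\epsilon,m)>1\quad\text{if }\mu<K-1 .$$

The first limit is attained by sequential mechanisms with peak memory $m$.

The upper bounds are proved in Section 6 and the lower bounds in Section 7.

## 5. A data processing theorem

Let $p$ have full support. Define

$$\xi_{i,k}=\frac{\mathbb 1\{X_i=k\}}{p_k}-1,\qquad S_k=\mathsf E\Big[\sum_{i=1}^n\xi_{i,k}\,\Big|\,Y\Big],\qquad G(p,W)=\frac1n\sum_kp_k\,\mathsf E S_k^2 .$$

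The quantity $G$ sums the fraction of Fisher information retained by $Y$ over $K-1$ orthogonal directions. By the law of total variance,

$$G(p,W)=K-1-\frac1n\sum_k\frac{\mathsf E\operatorname{var}(N_k\mid Y)}{p_k}\ \le\ K-1 . \tag{2}$$

**Theorem 3 (Data-processing inequality with memory).** Let $\epsilon>0$ and $A=1+\big\lfloor\log_2\frac{e^\epsilon}{e^\epsilon-1}\big\rfloor$. Every $\epsilon$-private interactive mechanism with memory $m$ satisfies, for all $K$, $n$ and $p$,

$$G(p,W)\le\frac{(e^\epsilon-1)^2}{4e^\epsilon}+C_0\,\frac{e^\epsilon m}{A},\qquad C_0=3\cdot10^4 .$$

*Proof.* See Appendix D. ∎

For $\epsilon\le1$, the first term is at most $\epsilon^2$ and $A\ge\kappa/2$. Together with (2), this gives

$$G(p,W)=O(g). \tag{3}$$

*Remark 1.* The theorem applies to every smooth parametric model of full support on a finite alphabet. If $h$ is a score function of one sample, the corresponding score of $Y$ is $\sum_kp_kh(k)S_k$. Bessel's inequality in $L^2(p)$ then gives $\operatorname{tr}(I_X^{-1}I_Y)\le nG$, where $I_X$ and $I_Y$ are the Fisher information matrices of one sample and of $Y$. At $m=0$ we recover a bound of the type proved by Barnes, Chen and Özgür (2020). The new content is the second term.

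*Remark 2.* The proof uses memory only through $\sum_tH(\Sigma_t\mid Y)$. It therefore also covers variable-length states.

The idea of the proof is as follows. Disclosing the states at the ends of a block decouples it from the other blocks. But a disclosed state can be very informative: $\log_2K$ bits hold a whole sample, which is worth $K-1$ units of $nG$. Such information appears as a tall spike in the posterior, and privacy forbids spikes in the final posterior. We therefore replace the square by a Huber function, which charges spikes only linearly. We merge blocks dyadically, doubling the Huber threshold at each level, and charge the errors of all levels to a single entropy budget. Averaging over $A$ initial thresholds gains the logarithm.

To make this precise, define for $B=(s,t]$, $i\in[n]$ and $\ell\ge1$

$$S_{B,k}=\mathsf E\Big[\sum_{i\in B\cap[n]}\xi_{i,k}\,\Big|\,Y,\Sigma_s,\Sigma_t\Big],$$

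$$v_{i,k}=\mathsf E[\xi_{i,k}\mid Y,X_{<i}],\qquad u_{i,\ell,k}=\mathsf E[\xi_{i,k}\mid Y,X_{<i},\Sigma_{i-\ell},\Sigma_{i+\ell-1}].$$

By Bayes' rule, $1+v_{i,k}=\Pr\{Y\mid X_{<i},X_i=k\}/\Pr\{Y\mid X_{<i}\}$. As $k$ varies, these numbers have $p$-mean one. Under $\epsilon$-privacy they lie in an interval $[c,ce^\epsilon]$, so their variance is at most $(1-c)(ce^\epsilon-1)$. Hence

$$e^{-\epsilon}\le1+v_{i,k}\le e^\epsilon,\qquad\sum_kp_kv_{i,k}^2\le\frac{(e^\epsilon-1)^2}{4e^\epsilon}. \tag{4}$$

The next two lemmas hold for every interactive mechanism with memory $m$, private or not.

**Lemma 4 (Entropy budget).**

$$\sum_{i}\sum_{\ell\ge1}\sum_kp_k\,\mathsf E\,\mathsf d(1+u_{i,\ell,k},1+v_{i,k})\le2nm\ln2,\qquad \sum_{i}\sum_kp_k\,\mathsf E|u_{i,1,k}-v_{i,k}|\le4nm\ln2 .$$

**Lemma 5 (Merging blocks).** Let $B$ be the union of adjacent intervals $L$ and $R$. For every $T>0$, with the index $k$ suppressed,

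$$\mathsf E\Psi_{2T}(S_B)\le\mathsf E\Psi_T(S_L)+\mathsf E\Psi_T(S_R)+16T\,\mathsf E\big[(|S_L|-\tfrac T2)_++(|S_R|-\tfrac T2)_+\big].$$

Taking $T$ large and iterating, we get for every partition of $[n]$ into intervals

$$\mathsf ES_k^2\le\sum_B\mathsf ES_{B,k}^2 . \tag{5}$$

**Lemma 6 (Summing over thresholds).** Let $\mathcal T=\{2e^\epsilon2^{-a}:a=0,\dots,A-1\}$ and $\Omega_\tau(u)=\tau\sum_{h\ge0}(|u|-\tau2^{h/2})_+$. If $u\ge-1$ and $e^{-\epsilon}\le1+v\le e^\epsilon$, then

$$\sum_{\tau\in\mathcal T}\Omega_\tau(u)\le112\,e^\epsilon\,\mathsf d(1+u,1+v).$$

The three lemmas are proved in Appendices A–C. The argument also tolerates a positive $\delta$ that does not depend on $n$.

**Proposition 7.** Let $\epsilon\le1$ and $\delta\le\epsilon^4/\big(K\ln^2(2K/\epsilon)\big)$. Then (3) holds on $\mathcal P$ for every $(\epsilon,\delta)$-private mechanism with memory $m$. Consequently, Theorem 1 holds for such mechanisms too.

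*Proof.* See Appendix E. ∎

## 6. Upper bounds on the trade-off

### 6.1 Batched signed counters

We combine the Hadamard hashing of Acharya et al. (2019) and Chen et al. (2020) with batching and geometric noise (Ghosh et al., 2009). Let $Z$ be integer-valued with $\Pr\{Z=z\}\propto e^{-\epsilon|z|/2}$. Its variance is $1/(2\sinh^2(\epsilon/4))\le8/\epsilon^2$.

Fix $r\in[K]$ and a batch length $b$. Let $D<2K/r$ be the least power of two with $rD\ge K$, and let $\mathsf H$ be a $D\times D$ Hadamard matrix. Identify the symbols with distinct pairs $(a,c)\in[r]\times[D]$.

Successive batches use the rows $h=1,\dots,D$ in rotation. During a batch the state consists of $r$ counters, and a sample $(a,c)$ adds $\mathsf H_{h,c}$ to counter $a$. At the end of the batch, each counter is published with an independent copy of $Z$ added, and then reset. Changing one sample moves one counter vector by at most $2$ in $\ell_1$ norm, so the mechanism is $\epsilon$-private.

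Let $Y_{h,a}$ be the outputs of one rotation. By orthogonality,

$$\check p_{a,c}=\frac1{Db}\sum_h\mathsf H_{h,c}Y_{h,a}$$

is unbiased. Since $\operatorname{var}Y_{h,a}\le b\sum_cp_{a,c}+8/\epsilon^2$, its total variance is at most $(b+8r/\epsilon^2)/b^2$. Averaging over $\lfloor n/(Db)\rfloor$ rotations gives, for $n\ge2Kb/r$ and every $p\in\mathbb P$,

$$\mathsf E\lVert\check p-p\rVert_2^2\le\frac{4K}{rn}\Big(1+\frac{8r}{b\epsilon^2}\Big). \tag{6}$$

Take $b=\lceil r/\epsilon^2\rceil$. Then (6) is at most $36K/(rn)$ for $n\ge4K/\epsilon^2$. Between samples the state is an integer vector of $\ell_1$ norm at most $b-1$. The number of states is therefore at most

$$2^r\binom{b-1+r}r\le\big(2e(1+\epsilon^{-2})\big)^r\le2^{4\kappa r}.$$

We distinguish three cases.

- If $m\ge4\kappa$, take $r=\min\{K,\lfloor m/(4\kappa)\rfloor\}\ge g/10$. The peak memory is at most $m$.
- If $\epsilon^2\le m/\kappa<4$, take $r=1$ and process only the first $n'=\lfloor nm/(4\kappa)\rfloor$ samples. The memory is at most $m$. For $n\ge32K/\epsilon^4$ we have $n'\ge4K/\epsilon^2$ and $n'\ge ng/16$.
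- If $m/\kappa<\epsilon^2$, use instead the memoryless choice $r=b=1$. Then (6) is at most $36K/(n\epsilon^2)$, and $g\le2\epsilon^2$.

In every case

$$\mathsf E\lVert\check p-p\rVert_2^2\le576\,\frac K{ng}.$$

Euclidean projection onto $\mathbb P$ preserves this bound. The MSE and TV upper bounds of Theorem 1 follow from (1) and $\lVert\cdot\rVert_1\le\sqrt K\lVert\cdot\rVert_2$.

For the $f$-divergence, project onto $\mathcal P$ instead. We may assume $f'(1)=0$, since adding a multiple of $x-1$ to $f$ does not change the loss. All ratios $\hat p_k/p_k$ now lie in $[1/(2K),2K]$, where $f(1+z)\le f''(1)z^2+C_{f,K}z^4$. Since $\check p$ averages i.i.d. vectors with finite moments, $\mathsf E\lVert\hat p-p\rVert_2^4=O(n^{-2})$ uniformly in $p$. The loss is thus at most

$$2Kf''(1)\,\mathsf E\lVert\hat p-p\rVert_2^2+O(n^{-2}).$$

This completes the upper bounds in Theorem 1.

### 6.2 Modular counters

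A count over $b$ samples fluctuates only by about $\sqrt b$, so it can be stored modulo a number of that order. Wu et al. (2026) use this device in non-private streaming estimation.

Fix large constants $\beta$ and $\rho$, and set

$$b=\lceil\beta/\epsilon^2\rceil,\qquad M=\lceil\rho\sqrt b\rceil,\qquad\omega=2\pi/M.$$

Pass the first $\lceil\sqrt n\rceil$ samples through the memoryless scheme above to obtain an unbiased pilot estimate $\tilde p$. Split the remaining samples into batches of length $b$. Within a batch, store the counts of the symbols $k<K$ modulo $M$. At its end, publish $U_k\bmod M$, where $U_k$ is the count plus an independent copy of $Z$.

This mechanism is $\epsilon$-private. Its peak memory is $(K-1)\log_2(1/\epsilon)+O_{K,\beta,\rho}(1)$, which is below $m$ for small $\epsilon$ when $\mu>K-1$.

The characteristic function of $Z$ is positive. Hence $\varphi_k=\mathsf Ee^{\mathrm i\omega U_k}$ is nonzero and has argument $b\vartheta(p_k)$, where

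$$\vartheta(x)=\arg(1-x+xe^{\mathrm i\omega}),\qquad\vartheta'(x)=\frac{\sin\omega}{|1-x+xe^{\mathrm i\omega}|^2}=\omega\big(1+O(\omega^2)\big).$$

Let $\zeta_k$ be the average of $e^{\mathrm i\omega U_k}$ over the batches. Let $\hat p_k\in[0,1]$ be the solution of $b\vartheta(\hat p_k)\equiv\arg\zeta_k\pmod{2\pi}$ nearest to $\tilde p_k$, or $0$ if there is none. Put $\hat p_K=1-\sum_{k<K}\hat p_k$. A final projection onto $\mathbb P$ can only help.

Let $n\to\infty$ with everything else fixed. By Markov's inequality for eighth moments, $\tilde p$ and the $\zeta_k$ lie within any fixed distance of their means with probability $1-O(n^{-2})$. For a small enough distance, the pilot selects the correct branch and $\hat p_k$ is a smooth function of $\zeta_k$. Outside this event $\hat p$ is bounded. Taylor expansion therefore gives, uniformly on $\mathcal P$,

$$n\,\mathsf E\lVert\hat p-p\rVert_2^2=b\,\mathsf E\lVert\psi\rVert_2^2+o(1),\qquad \psi_k=\frac{\operatorname{Im}(e^{\mathrm i\omega U_k}/\varphi_k)}{b\,\vartheta'(p_k)}\ \ (k<K),\qquad\psi_K=-\sum_{k<K}\psi_k .$$

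Put $\Delta_k=U_k-bp_k$, so that $\mathsf E\Delta_k^4=O(b^2)$. With errors measured in $L^2$,

$$\frac{e^{\mathrm i\omega U_k}}{\varphi_k}=\frac{e^{\mathrm i\omega\Delta_k}}{\mathsf Ee^{\mathrm i\omega\Delta_k}}=1+\mathrm i\omega\Delta_k+O(\omega^2b).$$

Thus $\psi_k=\Delta_k/b+O(\omega)$, and

$$\sqrt{b\,\mathsf E\lVert\psi\rVert_2^2}\le\sqrt{1-\lVert p\rVert_2^2+16(K-1)/\beta}+O_K(1/\rho).$$

Since $\beta$ and $\rho$ can be arbitrarily large, $\limsup_{\epsilon\downarrow0}\alpha^\star_{\rm MSE}\le1$ whenever $\mu>K-1$.

## 7. Lower bounds on the trade-off

The following van Trees-type lemma (cf. Gill and Levit, 1995) converts bounds on $G$ into bounds on the loss.

**Lemma 8.** Let $\bar G=\sup_{p\in\mathcal P}G(p,W)$. Every estimator satisfies

$$\sup_{p\in\mathcal P}\mathsf E\lVert\hat p-p\rVert_1\ge\frac K{11\sqrt{n\bar G+5K^2}}, \tag{7}$$

$$\sup_{p\in\mathcal P}\frac{n\,\mathsf E\lVert\hat p-p\rVert_2^2}{1-\lVert p\rVert_2^2}\ge\frac{K-1}{\bar G+o(1)}, \tag{8}$$

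where the $o(1)$ term depends only on $K$ and $n$ and vanishes as $n\to\infty$.

*Proof.* See Appendix F. ∎

### 7.1 The three metrics

Inequalities (3) and (7) give the TV lower bounds of Theorem 1. The MSE bound follows from $\mathsf E\lVert\hat p-p\rVert_2^2\ge(\mathsf E\lVert\hat p-p\rVert_1)^2/K$.

For the $f$-divergence, assume again that $f'(1)=0$. Choose $z_0>0$ such that $f(1+z)\ge f''(1)z^2/4$ for $|z|\le z_0$. By convexity, $f(1+z)\ge f''(1)z_0|z|/4$ for larger $|z|$. Hence $f(1+z)\ge f''(1)\Psi_{z_0}(z)/8$ everywhere, and Jensen's inequality gives

$$\mathsf E\sum_kp_kf(\hat p_k/p_k)\ge\frac{f''(1)}8\,\Psi_{z_0}\big(\mathsf E\lVert\hat p-p\rVert_1\big).$$

For large $n$, the TV lower bound of order $K/\sqrt{ng}$ lies in the quadratic range of $\Psi_{z_0}$. Normalizing by $\mathscr L_0$ completes the proof of Theorem 1.

### 7.2 Full efficiency

**Lemma 9.** For each $K$ there is a constant $C_K$ with the following property. Let $q\ge2$ be an integer, let $\epsilon\le2^{-q}$, and let $n\ge2/\epsilon^2$. Suppose an $\epsilon$-private mechanism with memory $m$ has $G(p,W)\ge(1-2^{-q})(K-1)$ for some $p\in\mathcal P$. Then

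$$m\ge\Big(1-\frac1{n\epsilon^2}\Big)\Big(\log_2\frac1\epsilon-\frac q2\Big)\frac{(K-1)q-C_K}{q+1}.$$

*Proof.* See Appendix G. ∎

By (2) and (8), we always have $\alpha^\star_{\rm MSE}\ge1$. Together with Section 6.2, this proves the first half of Theorem 2.

If $\mu<K-1$, choose $q$ so large that $((K-1)q-C_K)/(q+1)>\mu$. For small $\epsilon$ and large $n$, Lemma 9 forces $\bar G\le(1-2^{-q})(K-1)$. Then (8) gives $\alpha^\star_{\rm MSE}\ge1/(1-2^{-q})$, which proves the second half.

## 8. Conclusion

Secret memory interpolates between local and central privacy at a linear rate. For $\epsilon\le1$, each efficiently estimated parameter costs on the order of $\log(2/\epsilon)$ bits. For a given total of secret bits crossing the links, public interaction and repeated passes change this price by at most a constant factor.

Several questions remain open. Theorem 3 holds for large $\epsilon$, but we have not shown that it is tight there. Below $4\kappa$ bits our construction uses time sharing, so the trade-off under a peak constraint is not determined in that range. The constants in Theorem 1 are far apart, and the exact curve below the threshold of Theorem 2 is unknown. Finally, at sample sizes smaller than those in Theorem 1, further terms may appear in the risk.

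## Appendix A. Proof of Lemma 4

The sum over $k$ in the first inequality equals $I(X_i;\Sigma_{i-\ell},\Sigma_{i+\ell-1}\mid Y,X_{<i})$, which splits as

$$I(X_i;\Sigma_{i-\ell}\mid Y,X_{<i})+I(X_i;\Sigma_{i+\ell-1}\mid Y,X_{<i},\Sigma_{i-\ell}).$$

Group the first terms by $s=i-\ell$. By the chain rule, $\sum_{i>s}I(X_i;\Sigma_s\mid Y,X_{<i})\le H(\Sigma_s\mid Y)$.

Group the second terms by $t=i+\ell-1$, so that $i-\ell=2i-t-1$. Put $V_i=(Y,X_{<i},\Sigma_{\le2i-t-1})$. By (M), the second term equals $I(X_i;\Sigma_t\mid V_i)$. Since $(V_i,X_i)$ is a function of $V_{i+1}$,

$$I(X_i;\Sigma_t\mid V_i)\le H(\Sigma_t\mid V_i)-H(\Sigma_t\mid V_{i+1}).$$

The sum over $i\le t$ telescopes to at most $H(\Sigma_t\mid Y)$. The total is at most $2\sum_tH(\Sigma_t\mid Y)\le2nm\ln2$.

For the second inequality, let $\lambda$ be the conditional probability, given $(Y,X_{<i})$, of the realized value of $(\Sigma_{i-1},\Sigma_i)$. Conditioning on an event of probability $\lambda$ changes a distribution by at most $2(1-\lambda)\le2\ln(1/\lambda)$ in $\ell_1$ norm. Hence

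$$\sum_kp_k\,\mathsf E|u_{i,1,k}-v_{i,k}|\le2H(\Sigma_{i-1}\mid Y)+2H(\Sigma_i\mid Y).$$

Summing over $i$ finishes the proof. ∎

## Appendix B. Proof of Lemma 5

Write $L=(t_0,t_1]$ and $R=(t_1,t_2]$. The cuts $t_0,t_1,t_2$ divide the nodes into four groups, some possibly empty. Call a symbol *visible* if it is public or crosses one of these cuts. Let $\mathcal F_\nu$ be generated by the visible symbols among the first $\nu$ steps.

We use the rectangle property of communication protocols. An invisible symbol occurs in the kernels of one group only. After these symbols are summed out, the joint law of the samples and the visible symbols up to step $\nu$ is a product of four factors, one per group. Step $\nu+1$ changes only the factor of the emitting group, and hence only that group's posterior.

Define the bounded martingales

$$U_\nu=\mathsf E\Big[\sum_{i\in L\cap[n]}\xi_i\,\Big|\,\mathcal F_\nu\Big],\qquad V_\nu=\mathsf E\Big[\sum_{i\in R\cap[n]}\xi_i\,\Big|\,\mathcal F_\nu\Big].$$

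Both start at zero. At each step at least one of them, determined by the schedule, stays fixed. So $U_\nu V_\nu$ is also a martingale. By (M), the terminal values are $U=S_L$ and $V=S_R$. Since $S_B$ is a conditional expectation of $U+V$,

$$\mathsf E\Psi_{2T}(S_B)\le\mathsf E\Psi_{2T}(U+V).$$

Let $\mathcal E$ be the event that $\max\{|U_\nu|,|V_\nu|\}>T$ at some step. Stop at the first such step, or at the end if there is none, and call the stopped values $U^*,V^*$. Then $\mathsf E[U^*V^*]=0$. Outside $\mathcal E$,

$$\Psi_{2T}(U+V)=\Psi_T(U)+\Psi_T(V)+2U^*V^*.$$

Consequently,

$$\mathsf E\big[\Psi_{2T}(U+V)-\Psi_T(U)-\Psi_T(V)\big]\le\mathsf E\Big[\big(4T(|U|+|V|)+2|U^*V^*|\big)\mathbb 1_{\mathcal E}\Big]. \tag{9}$$

Put $\gamma=\mathsf E[(|U|-T/2)_++(|V|-T/2)_+]$ and $Q=\max\{|U^*|,|V^*|\}$. On $\mathcal E$ we have $T<Q\le2(Q-T/2)$. Optional stopping and Jensen's inequality therefore give

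$$T\Pr\{\mathcal E\}\le\mathsf E[Q\mathbb 1_{\mathcal E}]\le2\gamma .$$

It follows that $\mathsf E[(|U|+|V|)\mathbb 1_{\mathcal E}]\le\gamma+T\Pr\{\mathcal E\}\le3\gamma$. Only one martingale moves at the stopping step, so $|U^*V^*|\le TQ$ on $\mathcal E$. The right side of (9) is thus at most $12T\gamma+4T\gamma$. ∎

## Appendix C. Proof of Lemma 6

Every $\tau\in\mathcal T$ is at least $2(e^\epsilon-1)\ge2|v|$. So the left side vanishes unless $|u|>2|v|$, and then $|u-v|\ge|u|/2$.

For $w\ge-1$,

$$(1+w)\ln(1+w)-w\ge\tfrac12|w|\ln(1+|w|).$$

For $w\ge0$ this is the inequality $\ln(1+w)\ge2w/(2+w)$. For $w\le0$ the left side is at least $w^2/2$. Apply it to $w=(u-v)/(1+v)$ and put $z=|u|/(2e^\epsilon)$. We obtain

$$\mathsf d(1+u,1+v)\ge\tfrac14|u|\ln(1+z).$$

Now put $z_h=z2^{-h/2}$. The thresholds in $\mathcal T$ below $|u|2^{-h/2}$ sum to at most $4e^\epsilon\min\{1,z_h\}$. Also,

$$\ln(1+z_h)-\ln(1+z_{h+1})\ge\frac{z_h-z_{h+1}}{1+z_h}\ge\frac17\min\{1,z_h\}.$$

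Hence

$$\sum_{\tau\in\mathcal T}\Omega_\tau(u)\le4e^\epsilon|u|\sum_{h\ge0}\min\{1,z_h\}\le28e^\epsilon|u|\ln(1+z),$$

and the lemma follows. ∎

## Appendix D. Proof of Theorem 3

Fix $k$ and suppress it. Fix also $\tau\in\mathcal T$, an integer $J$, and an offset $o\in\{0,\dots,2^J-1\}$. Let $\mathcal D_j$ be the partition of $\mathbb Z$ into the intervals $(o+z2^j,\,o+(z+1)2^j]$, $z\in\mathbb Z$.

Apply Lemma 5 with $T=6\tau2^j$ to all sibling pairs in $\mathcal D_j$, for $j=0,\dots,J-1$. Since $S_{\{i\}}=u_{i,1}$ by (M),

$$\sum_{B\in\mathcal D_J}\mathsf E\Psi_{6\tau2^J}(S_B)\le\sum_i\mathsf E\Psi_{6\tau}(u_{i,1})+96\tau\sum_{j<J}2^j\sum_{B\in\mathcal D_j}\mathsf E\big(|S_B|-3\tau2^j\big)_+ . \tag{10}$$

Consider $B=(s,t]\in\mathcal D_j$, and let $\ell_i=\min\{i-s,\,t-i+1\}$ for $i\in B$. Then $s\le i-\ell_i$ and $i+\ell_i-1\le t$. By (M), conditioning additionally on $\Sigma_s,\Sigma_t$ does not change $u_{i,\ell_i}$. Therefore

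$$S_B=\mathsf E\Big[\sum_{i\in B\cap[n]}u_{i,\ell_i}\,\Big|\,Y,\Sigma_s,\Sigma_t\Big].$$

For $j\ge1$, the numbers $\ell_i$ take each value $1,\dots,2^{j-1}$ twice. Hence $\sum_{i\in B}\sqrt{2^j/\ell_i}\le3\cdot2^j$, which also holds for $j=0$. Jensen's inequality gives

$$\mathsf E\big(|S_B|-3\tau2^j\big)_+\le\sum_{i\in B\cap[n]}\mathsf E\Big(|u_{i,\ell_i}|-\tau\sqrt{2^j/\ell_i}\Big)_+ .$$

Now choose the offset uniformly at random. For fixed $i$ and $j$, the variable $\ell_i$ is at most $2^j$ and takes each value with probability at most $2/2^j$. For fixed $\ell$,

$$\tau\sum_{j:\,2^j\ge\ell}\Big(|u|-\tau\sqrt{2^j/\ell}\Big)_+\le\Omega_\tau(u).$$

So (10) becomes

$$\mathsf E_o\sum_{B\in\mathcal D_J}\mathsf E\Psi_{6\tau2^J}(S_B)\le\sum_i\mathsf E\Psi_{6\tau}(u_{i,1})+192\sum_i\sum_{\ell\le2^J}\mathsf E\,\Omega_\tau(u_{i,\ell}). \tag{11}$$

Privacy has not been used so far.

With probability at least $1-n/2^J$, a single block $B\in\mathcal D_J$ contains $[n]$, and then $S_B=S$. Since $S$ is bounded, letting $J\to\infty$ yields

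$$\mathsf ES^2\le\sum_i\mathsf E\big[v_i^2+12\tau|u_{i,1}-v_i|\big]+192\sum_i\sum_{\ell\ge1}\mathsf E\,\Omega_\tau(u_{i,\ell}).$$

Here we also used that $\Psi_{6\tau}$ is $12\tau$-Lipschitz.

Multiply by $p_k$ and sum over $k$ and over the $A$ thresholds. Using $\sum_{\tau\in\mathcal T}\tau\le4e^\epsilon$, inequality (4), and Lemmas 4 and 6, we get

$$A\,nG\le A\,n\frac{(e^\epsilon-1)^2}{4e^\epsilon}+(192+192\cdot112\cdot2)\,e^\epsilon nm\ln2 .$$

Finally, $43200\ln2<3\cdot10^4$. ∎

## Appendix E. Proof of Proposition 7

We use (11) with $R\le2^J<2R$, where $R=K\epsilon^{-2}\ln(2K/\epsilon)$. The index $k$ is again suppressed.

*Right side of (11).* Let $1+v_i'$ be $1+v_i$ clipped to $[e^{-\epsilon},e^\epsilon]$. Given $X_{<i}$, the laws of $Y$ with and without the condition $X_i=k$ satisfy the $(\epsilon,\delta)$ inequality in both directions. Hence $\mathsf E|v_i-v_i'|\le2\delta$.

Since $v_i=\mathsf E[u_{i,\ell}\mid Y,X_{<i}]$,

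$$\mathsf E\,\mathsf d(1+u_{i,\ell},1+v_i')=\mathsf E\,\mathsf d(1+u_{i,\ell},1+v_i)+\mathsf E\,\mathsf d(1+v_i,1+v_i').$$

As $1+v_i\le2K$, we have $\mathsf d(1+v_i,1+v_i')\le|v_i-v_i'|\ln(2K)$. Applying Lemma 6 with $v_i'$ therefore costs an extra $O(nR\delta\ln(2K))=O(n\epsilon^2)$. In the first sum we use

$$\mathsf E\Psi_{6\tau}(v_i)\le(e^\epsilon-1)^2+24\tau\delta=O(\epsilon^2).$$

By Lemma 4, the right side of (11), averaged over $k\sim p$ and $\tau\in\mathcal T$, is $O(n\epsilon^2+nm/\kappa)$.

*Left side of (11).* Put $T=6\tau2^J\ge12\epsilon2^J$. By (5),

$$\mathsf ES^2\le\sum_{B\in\mathcal D_J}\mathsf E\Psi_T(S_B)+\sum_{B\in\mathcal D_J}\mathsf E(|S_B|-T)_+^2 .$$

Both $|\xi_i|$ and $\operatorname{var}\xi_i$ are at most $2K$. For $z\ge T$, Bernstein's inequality gives

$$\Pr\Big\{\Big|\sum_{i\in B\cap[n]}\xi_i\Big|>z\Big\}\le2\exp\Big(-\frac{z^2}{4K(2^J+z/3)}\Big)\le2e^{-\epsilon z/(2K)}.$$

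By Jensen's inequality and integration,

$$\mathsf E(|S_B|-T)_+^2\le4(2K/\epsilon)^2e^{-\epsilon T/(2K)}\le4(2K/\epsilon)^{-4}\le\epsilon^2.$$

At most $n$ blocks meet $[n]$, so (3) follows. Section 7.1 uses privacy only through (3) on $\mathcal P$, which gives the last assertion. ∎

## Appendix F. Proof of Lemma 8

Let $p(\theta)=\mathbf 1/K+\sum_{a=1}^d\theta_ae_a$, where the vectors $e_a$ have coordinate sum zero. Give the $\theta_a$ independent priors with density $w^{-1}\cos^2(\pi\theta_a/(2w))$ on $[-w,w]$. This density has Fisher information $\pi^2/w^2$.

The score of $Y$ with respect to $\theta_a$ is $\langle e_a,S\rangle$, where $S=(S_1,\dots,S_K)$. So the corresponding score $\Lambda_a$ of the joint density of $(\theta,Y)$ has second moment

$$J_a=\mathsf E\langle e_a,S\rangle^2+\pi^2/w^2 .$$

For a Lipschitz function $\phi$ and an estimator $\hat\theta_a$, integration by parts gives

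$$\mathsf E\,\phi'(\hat\theta_a-\theta_a)=\mathsf E\big[\phi(\hat\theta_a-\theta_a)\Lambda_a\big].$$

Taking $\phi(x)=x$ gives $\mathsf E(\hat\theta_a-\theta_a)^2\ge1/J_a$. Taking $\phi$ to be clipping to $[-z,z]$ gives $\Pr\{|\hat\theta_a-\theta_a|<z\}\le z\sqrt{J_a}$. Integrating over $z$, we get $\mathsf E|\hat\theta_a-\theta_a|\ge1/(2\sqrt{J_a})$.

For (7), take $d=\lfloor K/2\rfloor\ge K/3$ and $w=1/(2K)$. Let $e_a$ have entries $+1$ and $-1$ at positions $2a-1$ and $2a$, and zeros elsewhere. Then $p(\theta)\in\mathcal P$, and

$$\sum_aJ_a\le2\sum_k\mathsf ES_k^2+4\pi^2K^2d\le4K(n\bar G+5K^2).$$

With $\hat\theta_a=\langle e_a,\hat p\rangle/2$, convexity gives

$$\mathsf E\lVert\hat p-p\rVert_1\ge2\sum_a\mathsf E|\hat\theta_a-\theta_a|\ge\sum_aJ_a^{-1/2}\ge\frac{d^{3/2}}{\sqrt{\sum_aJ_a}},$$

which implies (7).

For (8), take $d=K-1$, orthonormal vectors $e_a$, and $w=n^{-1/4}$. Then $p_k(\theta)=1/K+o(1)$, so $\sum_aJ_a\le nK(\bar G+o(1))$. The Bayes risk is at least $(K-1)^2/\sum_aJ_a$. Combining this with (1) gives (8). ∎

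## Appendix G. Proof of Lemma 9

Implied constants in this proof depend only on $K$. Put $\eta=2^{-q}$ and $j_1=\lfloor2\log_2(1/\epsilon)\rfloor$. For $q\le j\le j_1$ and $2^j\le t\le n$, write

$$L=2^j,\qquad s=t-L,\qquad Q=(s,\,t-\eta L],\qquad Q'=(s+L/2,\,t-\eta L],$$

and define

$$I_{t,j}=I(X_Q;\Sigma_t\mid Y,\Sigma_s),\qquad F_{t,j}=I(X_{Q'};\Sigma_s\mid Y,X_{\le s+L/2}).$$

We bound the sum of these quantities from both sides.

*Upper bound.* Let $V_s=(Y,X_{\le s},\Sigma_{\le s})$. By (M),

$$I_{t,j}=I(X_Q;\Sigma_t\mid V_s)\le H(\Sigma_t\mid V_{t-2^j})-H(\Sigma_t\mid V_{t-2^{j-q}}).$$

For fixed $t$, this telescopes along each residue class of $j$ modulo $q$. Hence $\sum_jI_{t,j}\le qH(\Sigma_t)$.

For fixed $s$, the intervals $Q'\subset(s+2^{j-1},s+2^j]$ are disjoint. By the chain rule, the corresponding terms $F_{t,j}$ sum to at most $H(\Sigma_s)$. Altogether,

$$\sum_{t,j}(I_{t,j}+F_{t,j})\le(q+1)\,nm\ln2 . \tag{12}$$

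*Lower bound.* We start from

$$I_{t,j}\ge H(N_Q\mid Y,\Sigma_s)-H(N_Q\mid Y,\Sigma_s,\Sigma_t).$$

Conditioning on $X_{\le s+L/2}$ bounds the first entropy:

$$H(N_Q\mid Y,\Sigma_s)\ge H(N_{Q'})-I(X_{Q'};Y\mid X_{\le s+L/2})-F_{t,j}.$$

We have $|Q'|\ge L/4$ and $p\in\mathcal P$. By Stirling's formula, every value of $N_{Q'}$ has probability $O(L^{-(K-1)/2})$. By (4) and the bound of relative entropy by $\chi^2$-divergence, $I(X_i;Y\mid X_{<i})\le\epsilon^2$. So the middle term is at most $L\epsilon^2\le1$, and

$$H(N_Q\mid Y,\Sigma_s)\ge\tfrac{K-1}2\ln L-F_{t,j}-O(1). \tag{13}$$

For the second entropy, the hypothesis and (2) give $\sum_k\mathsf E\operatorname{var}(N_k\mid Y)\le\eta Kn$. By (5) and the additivity of unconditional variances, every partition of $[n]$ into intervals $B=(s',t']$ satisfies

$$\sum_B\sum_k\mathsf E\operatorname{var}(N_{B,k}\mid Y,\Sigma_{s'},\Sigma_{t'})\le\eta Kn .$$

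Sum this over the $L$ shifts of the partition into blocks of length $L$. Since $n\ge2L$, the average over $t$ of $\sum_k\mathsf E\operatorname{var}(N_{(s,t],k}\mid Y,\Sigma_s,\Sigma_t)$ is $O(\eta L)$. The same holds for $N_Q$, because $Q$ omits only $\eta L$ samples.

An integer variable of variance $V$ has entropy at most $\frac12\ln\big(2\pi e(V+\frac1{12})\big)$, as one sees by adding independent uniform noise. The histogram is determined by $K-1$ coordinates, and $\eta L\ge1$. By concavity, the average over $t$ of $H(N_Q\mid Y,\Sigma_s,\Sigma_t)$ is therefore at most $\frac{K-1}2\ln(\eta L)+O(1)$.

Together with (13), this shows that for each $j$ the average over $t$ of $I_{t,j}+F_{t,j}$ is at least

$$\tfrac{\ln2}2\big((K-1)q-C_K\big)$$

for a suitable $C_K$. We may assume that this is positive, since otherwise the lemma is trivial. There are at least $2\log_2(1/\epsilon)-q$ values of $j$, each with at least $n-\epsilon^{-2}$ values of $t$. Comparison with (12) proves the lemma. ∎
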